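\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}[1]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\Var}{Var}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\Ex}{\mathcal{E}}

\begin{document}

\title{Limit of fixed mode sorters for resolving two point sources through a hard aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerviche, Guha and Ashok showed that photon counting in the sinc-Bessel modes of a hard aperture attains the quantum Fisher Information for the separation of two weak, equally bright sources with known centroid. They asked how much of this performance survives in the mean squared error. We show that no fixed (non-adaptive) mode sorter retains all of it. Let the half-separation range over a compact interval that excludes zero and is at least $1.03$ Rayleigh lengths long for a slit, or $1.13$ for a circular aperture. With $K$ detectors and $N$ photons on average, both large, the least worst-case error over all fixed receivers and all estimators exceeds the quantum Cram\'er-Rao bound by a fraction of exact order $K^{-2}+N^{-1/2}$. The reason is that such an aperture forces informative outputs to go dark. We construct a receiver of this order for every band-limited pupil with symmetric intensity. In contrast, the excess is at most $C^K/K!+C/N$ for a Gaussian aperture, and also for the sinc-Bessel modes if the interval ends before the Rayleigh length.
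\end{abstract}

\section{Introduction and Background}

Suppose that two weak, equally bright, incoherent point sources lie at $\pm\theta$ about a known axis, and that a known mean number $N$ of photons is collected. Tsang, Nair and Lu~\cite{TNL} found that the quantum Fisher Information (QFI) on $\theta$ is a constant $NQ$, and that for a Gaussian aperture it is attained by counting photons in Hermite-Gauss (HG) modes. Kerviche, Guha and Ashok~\cite{KGA} proved the corresponding result for a hard aperture and the sinc-Bessel (SB) modes. \v{R}eh\'a\v{c}ek \emph{et al.}~\cite{Reh} independently treated symmetric amplitude spread functions (ASFs). Judged by Fisher Information, these receivers cannot be improved, and the two apertures behave alike.

The authors of~\cite{KGA} also asked about the actual mean squared error (MSE), since the quantum Cram\'er-Rao bound (QCRB) $1/NQ$ need not be achievable, and they simulated it for binary receivers. Tsang~\cite{Tsang} proposed the worst-case MSE as the criterion, because it makes sense for biased estimators. For a Gaussian aperture he bounded it below by the QCRB and above by four times the QCRB. Bayesian errors for particular priors are studied in~\cite{ZGG}. The lower bound in~\cite{Tsang} depends on the receiver only through its Fisher Information, so it cannot detect a shortfall of the SB receiver.

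There is a shortfall, and it comes from modes that hold information but no energy. The count in such a mode cannot tell on which side of the dark point $\theta$ lies. Girotti, Godley and Gu\c{t}\u{a}~\cite{GGG} showed that this ambiguity defeats null measurements of pure states, and removed it by adaptively displacing the null. Kurdzia{\l}ek and Demkowicz-Dobrza\'nski~\cite{KD} showed that nearly dark outcomes are very susceptible to noise. These works show that dark outputs should be avoided. We show that a fixed receiver behind a hard aperture cannot avoid them without losing information, and we find the exact order of the cost. For $\theta$ in a compact interval $T\subset(0,\infty)$, our results are as follows.

\noindent{\bf 1.} For a slit or a circular aperture, if $T$ is slightly longer than the Rayleigh length, every fixed receiver with $K$ outputs misses the QCRB by a fraction at least $c(K^{-2}+N^{-1/2})$ for large $N$. No single sorter with finitely or countably many outputs attains the QCRB uniformly on $T$, even as $N\to\infty$.

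\noindent{\bf 2.} For every band-limited ASF with symmetric pupil intensity, we construct a receiver and an estimator whose excess is at most $C(K^{-2}+N^{-1/2})$.

\noindent{\bf 3.} The SB receiver has a sharp threshold. Its excess is $O(1/N)$ if $T$ ends before the Rayleigh length, and stays bounded away from zero if that length is interior to $T$. The HG receiver has no such threshold.

All proofs are in the Appendix.

\section{Dark Outputs Behind a Hard Aperture}

Let $\psi$ be the normalized pupil field, with any known phase, and let $k$ be the pupil coordinate along the separation. A source at $\theta$ gives the field $\psi_\theta=e^{i\theta k}\psi$. Let $\mu$ be the distribution of $k$ under $|\psi|^2$. Throughout, $\mu$ has an even density and finite moments $\mu_j$. The autocorrelation of the ASF and the QFI per photon are~\cite{TNL,KGA}
\begin{align}
\Gamma(x)=\int e^{ikx}\,d\mu(k),\qquad Q=4\mu_2 .
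\end{align}
We scale hard apertures to half-width $1$. The slit has $\Gamma(x)=\sin(x)/x$ and the circular aperture has $\Gamma(x)=2J_1(x)/x$. The \emph{Rayleigh length} $\theta_R$ is the first positive zero of $\Gamma$, which is $\pi$ and $3.8317\ldots$ respectively. For the slit it is the point $\theta/\sigma=1$ of~\cite{KGA}.

A \emph{fixed receiver} is a positive operator-valued measure on the one-photon space, applied to every photon. This covers any passive linear mode transformation followed by photon counting, with any aggregation of modes. It also covers a preset schedule of sorters, if each pair of a setting and a detector is counted as an output. The receiver may depend on $N$ and $T$, but not on earlier detections.

Let $m_y(\theta)$ be the measurement function of output $y$, that is, its probability density with respect to a measure $\nu$. For discrete outputs $\nu$ is counting measure. As in~\cite{KGA}, the detections form a Poisson process of intensity $Nm_y(\theta)\,d\nu(y)$. The \emph{excess error} of a receiver is
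\begin{align}
\Ex=NQ\,\inf_{\est}\,\sup_{\theta\in T}\MSE_{\est}(\theta)-1,
\end{align}
where biased estimators are allowed. Let $\Ex_K(N)$ be the infimum of $\Ex$ over fixed receivers with at most $K$ outputs. For $K=\infty$ we allow any output space. Constants $c,C>0$ depend only on $\mu$ and $T$ unless stated otherwise.

\begin{theorem}[Excess Error For Hard Apertures]\label{thm:main}
Let $T\subset(0,\infty)$ be a compact interval of length at least $1.03\,\theta_R$ for the slit, or $1.13\,\theta_R$ for the circular aperture. There are $K_0,N_0$ such that, for $K_0\le K\le\infty$ and $N\ge N_0$,
\begin{align}
c\Big(\frac1{K^2}+\frac1{\sqrt N}\Big)\le\Ex_K(N)\le C\Big(\frac1{K^2}+\frac1{\sqrt N}\Big).
\end{align}
\end{theorem}

This follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} below. To treat all receivers at once, we work with amplitudes. By Naimark's theorem and the spectral theorem, a receiver is given by an isometry $\mathsf V$ into $L^2(\nu;\ell^2)$ under which a field $\phi$ has output density $|(\mathsf V\phi)(y)|^2$. Put
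\begin{align}
Z_y(\theta)=2^{-1/2}\big((\mathsf V\psi_\theta)(y),(\mathsf V\psi_{-\theta})(y)\big),
\end{align}
regarded as a vector in a real Hilbert space. Then $m_y=|Z_y|^2$ and, with derivatives taken in $\theta$,
\begin{align}
\int\langle Z_y(\theta),Z_y(\theta+x)\rangle\,d\nu&=\Gamma(x),\label{eq:gram}\\
\int|Z_y^{(j)}(\theta)|^2\,d\nu&=\mu_{2j}.\label{eq:mom}
\end{align}
By Fubini's theorem we may take $Z_y$ in the Sobolev space $H^3(T)$ for almost every $y$.

If $\Gamma(d)<0$, then~\eqref{eq:gram} forces some amplitudes to change sign on every interval of length $d$. This alone is not enough. An amplitude could cross zero with zero slope, and it would then hold no information where it is dark. Such flat crossings need a large third derivative, which~\eqref{eq:mom} limits. The balance is measured by
\begin{align}
\Delta(d)=-\Gamma(d)-\frac{d^6}{1280}\Big(\mu_6-\frac{\mu_4^2}{\mu_2}\Big).
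\end{align}

\begin{lemma}[Forced Simple Zeros]\label{lem:zeros}
Let $I=[a,b]\subset T$ have length $d$, with $\Delta(d)>0$, and write $s_y=\|Z_y\|_{H^3(I)}^2$. There are $c_0,\gamma,r>0$, depending only on $\mu$ and $d$, such that every fixed receiver has a set $G$ of outputs with $\int_Gs_y\,d\nu\ge c_0$ and the following property. For each $y\in G$ there is a unit vector $v_y$ for which $f_y=\langle v_y,Z_y\rangle/\sqrt{s_y}$ has a zero $x_y\in[a+r,b-r]$ with $|f_y'(x_y)|\ge\gamma$.
\end{lemma}

For the slit, $(\mu_2,\mu_4,\mu_6)=(\frac13,\frac15,\frac17)$, and at $d=1.03\pi$,
\begin{align*}
\Delta=-\frac{\sin d}{d}-\frac{d^6}{56000}>0.0290-0.0206>0 .
\end{align*}
For the circular aperture, $(\mu_2,\mu_4,\mu_6)=(\frac14,\frac18,\frac5{64})$, and at $d=4.3<1.13\,\theta_R$,
\begin{align*}
\Delta=-\frac{2J_1(d)}{d}-\frac{d^6}{81920}>0.0799-0.0772>0 .
\end{align*}

\section{Mean Squared Error Lower Bound}

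An efficient estimator weights each detection by its score $m_y'/m_y$. At a simple zero $x$ of an amplitude, the score has a pole $2/(\theta-x)$. The next inequality shows that it is costly for the actual weight $u_y(\theta)$ to vary on scales shorter than
\begin{align}
\ell=(2NQ)^{-1/2}.
\end{align}
It combines a second-order variance bound, in the spirit of Bhattacharyya~\cite{Bhat}, with the averaging over a prior used in the van Trees inequality~\cite{GL,Tsang}.

\begin{lemma}[Second-Order Information Inequality]\label{lem:info}
For every fixed receiver and bounded estimator there are real functions $u_y\in\mathcal C^1(T)$ with the following property. Put
\begin{align*}
W_y=|Z_y'-u_yZ_y|^2+\ell^2u_y'^2|Z_y|^2 .
\end{align*}
For every Lipschitz $\varphi$ that vanishes at the ends of $T$ and has $\int_T\varphi^2=1$,
\begin{align}
NQ\sup_T\MSE-1&\ge\frac4Q\int\!\!\int_T\varphi^2W_y\,d\theta\,d\nu\nonumber\\
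&\quad-8\ell^2\int_T\varphi'^2\,d\theta.\label{eq:info}
\end{align}
\end{lemma}

In particular $\Ex\ge-C/N$ always holds. The term $W_y$ accounts both for Fisher Information that output $y$ discards and for information that the estimator cannot use. A receiver therefore cannot escape by mixing other light into a dark output.

\begin{lemma}[Cost Of A Simple Zero]\label{lem:cost}
Let $f$ be real with $\|f\|_{H^3(I)}\le1$, $f(x)=0$ and $|f'(x)|\ge\gamma$. There is $\ell_0>0$, depending only on $\gamma$ and $|I|$, such that if $\ell\le\ell_0$ and $[x-\ell,x+\ell]\subset I$, then every real $u\in\mathcal C^1$ satisfies
\begin{align}
\int_{x-\ell}^{x+\ell}\big[(f'-uf)^2+\ell^2u'^2f^2\big]\,d\theta\ge\frac{\gamma^2\ell}{4}.
\end{align}
\end{lemma}

A broad prior $\varphi^2$ collects the cost of all the zeros, which is of order $\ell$. With $K$ outputs, one of them bears a share at least $1/K$ of this cost. A prior of width about $K\ell$ around its zero then gives an excess of order $K^{-2}$.

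\begin{theorem}[Lower Bound For Fixed Receivers]\label{thm:lower}
Suppose that $\Delta(d)>0$ for some $0<d\le|T|$. There is $N_0$ such that, for $N\ge N_0$ and $1\le K\le\infty$,
\begin{align}
\Ex_K(N)\ge c\,(K^{-2}+N^{-1/2}).
\end{align}
Moreover, every fixed receiver that has at most countably many outputs and does not depend on $N$ has $\liminf_{N\to\infty}\Ex>0$.
\end{theorem}

\section{Matching Receiver For Band-Limited ASF}

Let $\mu$ be compactly supported or Gaussian, with orthonormal polynomials $P_q$. Up to phases, the orthogonalized derivatives of the ASF used in~\cite{KGA,Reh} are the modes $M_q=i^qP_q(k)\psi$. Their amplitudes $z_q(\theta)=\langle M_q,\psi_\theta\rangle$ are real and have the parity of $q$. Polynomials are dense in $L^2(\mu)$, so $4\sum_qz_q'^2=Q$.

A real vector $g$ supported on indices of one parity defines a mode $\sum_qg_qM_q$. Its amplitude is $z_g=\sum_qg_qz_q$ and its measurement function is $z_g^2$. A finite list of such vectors with $\sum gg^{\mathsf T}\le1$ defines a receiver, with one further output for the remaining light.

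Since dark points cannot be removed, we spread them out. We divide the light in the low-order modes among $L$ slightly rotated bases, so that each dark output holds only a share $O(1/L)$ of the information. The high-order modes are mixed with a weak reference mode that keeps them from going dark. One \emph{pilot} output supplies the single-mode estimate of~\cite{KGA}, which we refine by one regularized step of Fisher scoring.

Fix a compact interval $T^+\subset(0,\infty)$ that contains $T$ in its interior. Let $N\ge1$ and $\tau=N^{-1/2}$. In the next two lemmas, constants may also depend on the pilot and on the constants in the hypotheses.

\begin{lemma}[Regularized One-Step Estimator]\label{lem:step}
Suppose that a receiver has a pilot output with a smooth measurement function $m_*$, where $m_*,m_*'>0$ on $T^+$. Suppose that finitely many of its other outputs have $m_y=w_yf_y^2$, where $f_y$ is real, $\|f_y\|_{\mathcal C^4(T^+)}\le1$ and $\sum w_y\le C$. Put $\mathcal I_*=m_*'^2/m_*$, and assume that on $T$
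\begin{align}
0\le Q-\mathcal I_*-4\sum w_yf_y'^2\le\delta.\label{eq:delta}
\end{align}
Define $V=\sum w_y\tau^2/(f_y^2+\tau^2)$ and $\bar V=V+\delta+\tau^2$. Then there is an estimator whose error $\varepsilon$ satisfies, for all $\theta\in T$,
\begin{gather*}
NQ\E\varepsilon^2\le1+C\bar V(\theta),\\
|\E\varepsilon|\le C\tau\bar V(\theta)^{1/2},\qquad\E\varepsilon^4\le C\tau^4 .
\end{gather*}
\end{lemma}

For our receiver this bound has a peak of height $1/L$ and width $\tau$ at each dark point. As in second-order minimax theory~\cite{Levit,Bickel}, a small added bias levels the risk.

\begin{lemma}[Leveling The Risk]\label{lem:level}
In Lemma~\ref{lem:step}, suppose also that $V\le C(\tau^2+U)$ on $T$, where
\begin{align}
U(\theta)=\frac1L\sum_{x\in\mathcal X}\frac1{1+(\theta-x)^2/\tau^2}
\end{align}
and the finite multiset $\mathcal X$ has at most $C(1+Ls)$ points in any interval of length $s$. Then $\Ex\le C(L^{-2}+\tau+\delta)$.
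\end{lemma}

\begin{theorem}[Upper Bound For Band-Limited ASF]\label{thm:upper}
Let $\mu$ have an even, compactly supported density, and let $T\subset(0,\infty)$ be a compact interval. There is $K_0$ such that, for $K_0\le K\le\infty$ and $N\ge1$,
\begin{align}
\Ex_K(N)\le C\,(K^{-2}+N^{-1/2}).
\end{align}
\end{theorem}

\section{Gaussian vs.\ Hard Apertures}

We now return to the modes $M_q$ themselves. For the standard Gaussian $\mu$, the slit and the circular aperture, their amplitudes $z_q(\theta)$ are respectively
\begin{align}
\frac{\theta^qe^{-\theta^2/2}}{\sqrt{q!}},\quad\sqrt{2q+1}\,j_q(\theta),\quad\frac{2(q+1)J_{q+1}(\theta)}{\theta}.\label{eq:amps}
\end{align}

\begin{proposition}[Threshold At The Rayleigh Length]\label{prop:SB}
Let $T\subset(0,\infty)$ be a compact interval.

(a) Suppose that the aperture is Gaussian, or that it is the slit or circular aperture and $T\subset(0,\theta_R)$. For all large $K$ and all $N\ge1$, the receiver that detects $M_0,\dots,M_{K-2}$ and their complement has $\Ex\le C/N+C^K/K!$. Detecting all the modes gives $|\Ex|\le C/N$.

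(b) For the slit or circular aperture, if $\theta_R$ is interior to $T$, then detecting all the modes gives $\liminf_{N\to\infty}\Ex>0$.
\end{proposition}

For the slit, the mode responsible for (b) is the ASF itself. As $\theta\to\theta_R$ its energy vanishes, while its share of the Fisher Information tends to $3/\pi^2\approx30\%$.

To come within a factor $1+\epsilon$ of the QCRB, a Gaussian aperture thus needs only $O(\log(1/\epsilon))$ detectors and $O(1/\epsilon)$ photons. In the setting of Theorem~\ref{thm:main}, with $N\ge N_0$, a hard aperture needs order $\epsilon^{-1/2}$ detectors and order $\epsilon^{-2}$ photons, and these suffice. For a slit and an interval that starts near zero, the change between the two regimes occurs at a length between $\theta_R$ and $1.03\,\theta_R$.

We have determined orders only. The lower constant comes from a compactness argument, and we make no claim that it is large. The sharp constants, the exact transition length for optimal receivers, and upper bounds on intervals that reach $\theta=0$ remain open. The lower bound does not cover joint measurements of several photons, or feedback, which can move dark points away from the true value~\cite{GGG}.

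\section*{Appendix}

\begin{pf}{Forced Simple Zeros (Lemma~\ref{lem:zeros})}
Let $\omega^2=\mu_4/\mu_2$ and $\mathcal Lf=f'''+\omega^2f'$. For a scalar or vector function on $I$, define
\begin{align*}
\mathcal P(f)=-\langle f(a),f(b)\rangle-\frac{d^5}{1280}\int_I|\mathcal Lf|^2 .
\end{align*}

\emph{Flat crossings.} Let $f\in H^3(I)$ be scalar, with $f=f'=f''=0$ at some $x\in I$. Then
\begin{align*}
f(b)=\int_x^b\frac{1-\cos\omega(b-t)}{\omega^2}\,\mathcal Lf(t)\,dt .
\end{align*}
The kernel lies between $0$ and $(b-t)^2/2$, so
\begin{align*}
f(b)^2\le\frac{(b-x)^5}{20}\int_x^b(\mathcal Lf)^2 ,
\end{align*}
and similarly at $a$. Multiply the two bounds and use $(b-x)(x-a)\le d^2/4$ and the arithmetic-geometric mean inequality. This gives
\begin{align*}
|f(a)f(b)|\le\frac{(d/2)^5}{40}\int_I(\mathcal Lf)^2,
\end{align*}
so $\mathcal P(f)\le0$.

Now let $\mathcal P(f)>0$. Then $f(a)f(b)<0$, and $f$ has no point $x$ as above. If $f$ had no simple zero, each zero would have $f'=0\ne f''$ and be a strict local extremum. There would be finitely many zeros and no change of sign, a contradiction. So $f$ has a simple zero in $(a,b)$.

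\emph{Uniformity.} Fix $\eta>0$. We claim that there are $\gamma,r>0$ such that every scalar $f$ with $\|f\|_{H^3}\le1$ and $\mathcal P(f)\ge\eta$ has a zero in $[a+r,b-r]$ at which $|f'|\ge\gamma$. Otherwise, take counterexamples $f_n$ for $\gamma=r=1/n$. A subsequence converges to some $f$, weakly in $H^3$ and strongly in $\mathcal C^2$. Weak lower semicontinuity of the integral gives $\mathcal P(f)\ge\eta$. So $f$ has an interior simple zero. Such a zero persists under $\mathcal C^1$ convergence, with converging position and slope, which is a contradiction.

\emph{Summing over outputs.} Since $\mathsf V$ is an isometry,
\begin{align*}
\int|\mathcal LZ_y|^2d\nu=\int(k^3-\omega^2k)^2d\mu=\mu_6-\frac{\mu_4^2}{\mu_2}.
\end{align*}
With~\eqref{eq:gram}, this gives $\int\mathcal P(Z_y)\,d\nu=\Delta(d)$. By~\eqref{eq:mom},
\begin{align*}
S:=\int s_y\,d\nu=d\,(1+\mu_2+\mu_4+\mu_6).
\end{align*}
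Take $\eta=\Delta(d)/2S$ and $G=\{y:\mathcal P(Z_y)>\eta s_y\}$. Then $\int_G\mathcal P(Z_y)\,d\nu\ge\Delta(d)/2$. The Sobolev inequality gives $\mathcal P(Z_y)\le Cs_y$, so $\int_Gs_y\,d\nu\ge c_0$.

For $y\in G$ we have $Z_y(a)\ne0$. Take $v_y=Z_y(a)/|Z_y(a)|$. Projection on $v_y$ preserves $\langle Z_y(a),Z_y(b)\rangle$ and does not increase $|\mathcal LZ_y|$ or the $H^3$ norm. Hence $\mathcal P(f_y)\ge\eta$ and $\|f_y\|_{H^3}\le1$, and the claim applies.
\end{pf}

\begin{pf}{Second-Order Information Inequality (Lemma~\ref{lem:info})}
For a function $F$ of the detection record, let $D_yF$ be its change when one detection at $y$ is added. We use the Fock space identity~\cite{LP}: for a square-integrable function of a Poisson process with intensity measure $\lambda$,
\begin{align}
\Var F=\sum_{n\ge1}\frac1{n!}\int(\E D_{y_1}\cdots D_{y_n}F)^2\,d\lambda^n.\label{eq:fock}
\end{align}
For bounded $F$ we have
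\begin{align*}
\E_\theta F=e^{-N}\sum_n\frac{N^n}{n!}\int F(y_1,\dots,y_n)\prod_im_{y_i}(\theta)\,d\nu^n .
\end{align*}
The map $\theta\mapsto m(\theta)$ is $\mathcal C^1$ into $L^1(\nu)$, and $\int m_y'\,d\nu=0$. Termwise differentiation shows that $\E_\theta F$ is $\mathcal C^1$, with
\begin{align}
\frac{d}{d\theta}\E_\theta F=N\int(\E_\theta D_yF)\,m_y'\,d\nu.\label{eq:diff}
\end{align}

Let $B$ be the bias, $g_y=\E_\theta D_y\est$ and $g_{y\tilde y}=\E_\theta D_yD_{\tilde y}\est$. Applying~\eqref{eq:diff} to $\est$ and to $D_y\est$ gives
\begin{align*}
1+B'=N\!\int g_ym_y'\,d\nu,\quad g_y'=N\!\int g_{y\tilde y}m_{\tilde y}'\,d\nu(\tilde y).
\end{align*}
Since $m_y'=2\langle Z_y,Z_y'\rangle$ and $4\int|Z_y'|^2d\nu=Q$, the Cauchy-Schwarz inequality gives
\begin{align*}
g_y'^2\le N^2Q\int g_{y\tilde y}^2\,m_{\tilde y}\,d\nu(\tilde y).
\end{align*}
The first two terms of~\eqref{eq:fock} therefore yield
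\begin{align*}
\MSE\ge B^2+N\int g_y^2m_y\,d\nu+\frac1{2Q}\int g_y'^2m_y\,d\nu .
\end{align*}
Put $u_y=NQg_y/2$. Expanding the square,
\begin{align*}
\frac4Q\int|Z_y'-u_yZ_y|^2d\nu=-1-2B'+N^2Q\int g_y^2m_y\,d\nu .
\end{align*}
Combining the last two displays, we obtain
\begin{align*}
NQ\MSE-1\ge NQB^2+2B'+\frac4Q\int W_y\,d\nu .
\end{align*}
Multiply by $\varphi^2$ and integrate the term $2B'\varphi^2$ by parts. Since
\begin{align*}
NQB^2\varphi^2-4B\varphi\varphi'\ge-\frac{4\varphi'^2}{NQ}=-8\ell^2\varphi'^2,
\end{align*}
we arrive at~\eqref{eq:info}.
\end{pf}

\begin{pf}{Cost Of A Simple Zero (Lemma~\ref{lem:cost})}
Write $s=(\theta-x)/\ell\in[-1,1]$ and define
\begin{align*}
\eta=\frac{1-|s|}{2\ell},\qquad\chi=\ell(2f'\eta+f\eta').
\end{align*}
Completing squares gives
\begin{align*}
(f'-uf)^2&\ge2\chi(f'-uf)-\chi^2,\\
\ell^2u'^2f^2&\ge-2\ell u'f^2\eta-f^2\eta^2 .
\end{align*}
The terms that contain $u$ add up to $-2\ell(uf^2\eta)'$, which integrates to zero. So the integral in the lemma is at least $\int(2\chi f'-\chi^2-f^2\eta^2)\,d\theta$.

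Let $p=f'(x)$. Since $|f'|,|f''|\le C$, we have $f'=p+O(\ell)$, $\chi=p(1-\frac32|s|)+O(\ell)$ and $f\eta=\frac12ps(1-|s|)+O(\ell)$. The last integral thus equals
\begin{align*}
2\ell p^2\Big(\frac12-\frac14-\frac1{120}\Big)+O(\ell^2)=\frac{29}{60}\ell p^2+O(\ell^2).
\end{align*}
This is at least $\gamma^2\ell/4$ for small $\ell$.
\end{pf}

\begin{pf}{Lower Bound For Fixed Receivers (Theorem~\ref{thm:lower})}
Averaging out any randomization and clipping to $T$ do not increase the MSE, so Lemma~\ref{lem:info} applies. Choose $I=[a,b]\subset T$ of length $d$, and take $N$ so large that $\ell\le\min(\ell_0,r/2)$. For $y\in G$, projection on $v_y$ and Lemma~\ref{lem:cost} give
\begin{align}
\int_{x_y-\ell}^{x_y+\ell}W_y\,d\theta\ge\frac{s_y\gamma^2\ell}{4}.\label{eq:local}
\end{align}

First take $\varphi=\sqrt{2/d}\,\sin(\pi(\theta-a)/d)$ on $I$, and zero elsewhere. It is bounded below on $[a+r/2,b-r/2]$. So~\eqref{eq:info} and~\eqref{eq:local} give $\Ex\ge c\ell-C\ell^2$. Hence, for $N\ge N_0$ and every receiver,
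\begin{align}
\Ex\ge c\ell.\label{eq:broad}
\end{align}

Now let the outputs be discrete and fix $y\in G$. Put $\kappa=\min(3\gamma^2/8Q,\,24/S)$ and $t=48/(\kappa s_y)$. Since $s_y\le S$, we have $t\ge2$. If $t\ell\le r$, let $\varphi$ be the normalized triangle function of half-width $t\ell$ centered at $x_y$. It has $\int\varphi'^2=3/(t\ell)^2$, and $\varphi^2\ge3/(8t\ell)$ within distance $\ell$ of $x_y$. Keeping only output $y$ in~\eqref{eq:info},
\begin{align}
\Ex\ge\frac{\kappa s_y}{t}-\frac{24}{t^2}=\frac{\kappa^2s_y^2}{96}.\label{eq:narrow}
\end{align}
If instead $t\ell>r$, then $s_y^2\le Ss_y\le C\ell$, and~\eqref{eq:broad} gives $\Ex\ge cs_y^2$. In both cases $\Ex\ge c(s_y^2+\ell)$.

With $K$ outputs, some $y\in G$ has $s_y\ge c_0/K$. This proves the first claim, the case $K=\infty$ being~\eqref{eq:broad}. With countably many outputs, some $y\in G$ has $s_y>0$. If the receiver does not depend on $N$, neither does $s_y$, which proves the second claim.
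\end{pf}

\begin{pf}{Regularized One-Step Estimator (Lemma~\ref{lem:step})}
Let $n_*$ and $n_y$ be the counts, which are independent. Clip $n_*/N$ to $m_*(T^+)$ and apply $m_*^{-1}$ to obtain $t\in T^+$. With $h_y=2f_yf_y'/(f_y^2+\tau^2)$, define
\begin{align}
\est_1=t+\frac1{NQ}\sum_yh_y(t)\big(n_y-Nm_y(t)\big).
\end{align}
All the estimates below are uniform in $\theta\in T$.

\emph{The pilot.} Put $\xi=t-\theta$ and $\zeta=n_*/N-m_*(\theta)$. Since $T$ is interior to $T^+$ and $\xi$ is bounded, for all values of $\zeta$ we have
\begin{align*}
\xi=\zeta/m_*'(\theta)+c_2(\theta)\zeta^2+O(|\zeta|^3),
\end{align*}
with $c_2$ bounded. The Poisson moments are $\E\zeta=0$, $\E\zeta^2=m_*\tau^2$, $\E\zeta^3=m_*\tau^4$ and $\E|\zeta|^j=O(\tau^j)$ for each $j$. Therefore
\begin{gather}
\E\xi=O(\tau^2),\qquad\E\xi^3=O(\tau^4),\nonumber\\
\E\xi^2=\tau^2/\mathcal I_*+O(\tau^4),\label{eq:pilot}
\end{gather}
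and each moment of $X=1+|\xi|/\tau$ is bounded.

\emph{Conditional moments.} Given $t$, the error $\varepsilon=\est_1-\theta$ has mean $\Phi$ and variance $\tau^2\Psi$, where
\begin{gather*}
\Phi=\xi+\frac1Q\sum w_ya_y(t),\qquad\Psi=\frac1{Q^2}\sum w_yb_y(t),\\
a_y(s)=h_y(s)\big(f_y(\theta)^2-f_y(s)^2\big),\\
b_y(s)=h_y(s)^2f_y(\theta)^2 .
\end{gather*}
Drop the index $y$. Put $\rho(s)=(f(s)^2+\tau^2)^{1/2}$, $\rho_0=\rho(\theta)$ and $v=\tau^2/\rho_0^2$, so that $V=\sum wv$. Since $h=(\log\rho^2)'$ and $\rho\le\sqrt2$, we have $|h^{(j)}|\le C\rho^{-j-1}$ for $j\le3$. Also $|(f^2)^{(j)}|\le C\rho^{2-j}$ for $j\le3$.

The function $\rho$ is $1$-Lipschitz and at least $\tau$. So $X^{-1}\le\rho(s)/\rho_0\le X$ for $s$ between $\theta$ and $t$. For such $s$, the Leibniz rule gives
\begin{align*}
|a''(\theta)|+|b'(\theta)|&\le C/\rho_0,\\
|a'''(s)|+|b''(s)|&\le CX^4/\rho_0^2 .
\end{align*}
Direct calculation gives $a(\theta)=0$, $a'(\theta)=-4f'(\theta)^2(1-v)$ and $b(\theta)\le4f'(\theta)^2$. By the Cauchy-Schwarz inequality, $\sum w/\rho_0\le C\sqrt V/\tau$. Taylor's theorem and~\eqref{eq:delta} now give
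\begin{align}
\Phi&=\kappa_1\xi+\kappa_2\xi^2+O(\tau VX^7),\label{eq:Phi}\\
\Psi&\le(Q-\mathcal I_*)/Q^2+\kappa_3\xi+CVX^6.\label{eq:Psi}
\end{align}
The coefficients are not random. They satisfy $0\le\kappa_1\le1$, $\kappa_1=\mathcal I_*/Q+O(V+\delta)$ and $|\kappa_2|+|\kappa_3|\le C\sqrt V/\tau$.

\emph{Averaging over the pilot.} Note that $V\le C$ and $\tau\sqrt V\le\bar V$. By~\eqref{eq:pilot},
\begin{align*}
\E\Phi^2&=\kappa_1^2\E\xi^2+2\kappa_1\kappa_2\E\xi^3+O(\tau^2V)\\
&=\tau^2\mathcal I_*/Q^2+O(\tau^2\bar V),\\
\E\Psi&\le(Q-\mathcal I_*)/Q^2+C\bar V .
\end{align*}
Since $\E\varepsilon^2=\E\Phi^2+\tau^2\E\Psi$, the first claim follows. The second follows from $\E\varepsilon=\E\Phi=O(\tau^2+\tau\sqrt V)$.

Given $t$, the fourth cumulant of $\varepsilon$ is $\tau^6Q^{-4}\sum h_y(t)^4m_y(\theta)$. It is at most $C\tau^4\Psi$, because $|h_y|\le1/\tau$. By~\eqref{eq:Phi} and~\eqref{eq:Psi}, $|\Phi|\le C\tau X^7$ and $\Psi\le CX^6$. Hence $\E\varepsilon^4\le C\tau^4$.
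\end{pf}

\begin{pf}{Leveling The Risk (Lemma~\ref{lem:level})}
For every bounded interval $J$, and some constant $C_1$,
\begin{align*}
\int_JU=\frac1L\int_{\mathbb R}\frac{\#(\mathcal X\cap(J-s))}{1+s^2/\tau^2}\,ds\le C_1\tau\Big(\frac1L+|J|\Big).
\end{align*}
Define $g(t)=\sup_{s\le t}\int_s^t(U-C_1\tau)$. Then $0\le g\le C_1\tau/L$, and $g(t)-g(s)\ge\int_s^t(U-C_1\tau)$ for $s\le t$. For a constant $A>0$ to be chosen, put
\begin{align}
\est_2=\est_1-A\,g(\est_1).
\end{align}
Fix $\theta\in T$, and let $\varepsilon$ be the error of $\est_1$. If $\E\varepsilon^2\le\tau^2/2Q$, then
\begin{align*}
\MSE_{\est_2}\le2\E\varepsilon^2+2A^2\sup g^2\le\frac{\tau^2}{Q}+\frac{CA^2\tau^2}{L^2},
\end{align*}
which is enough. Otherwise, the Cauchy-Schwarz inequality and the fourth moment bound give
\begin{align*}
\E\frac{\varepsilon^2}{1+\varepsilon^2/\tau^2}\ge\frac{(\E\varepsilon^2)^2}{\E\varepsilon^2+\E\varepsilon^4/\tau^2}\ge c\tau^2 .
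\end{align*}
From $1+(\alpha+\beta)^2\le2(1+\alpha^2)(1+\beta^2)$ we get $U(\theta+s)\ge U(\theta)/(2+2s^2/\tau^2)$. So, for either sign of $\varepsilon$,
\begin{align*}
\varepsilon\big(g(\theta+\varepsilon)-g(\theta)\big)\ge\frac{U(\theta)\,\varepsilon^2}{2+2\varepsilon^2/\tau^2}-C_1\tau\varepsilon^2 .
\end{align*}
The bias bound of Lemma~\ref{lem:step} gives
\begin{align*}
2Ag(\theta)|\E\varepsilon|\le\tau^2\bar V+CA^2\tau^2/L^2 .
\end{align*}
Expand $\E(\varepsilon-Ag(\theta+\varepsilon))^2$, and use the last three displays and $\bar V\le C(U+\delta+\tau^2)$. We find
\begin{align*}
NQ\MSE_{\est_2}(\theta)-1&\le(C-cA)\,U(\theta)\\
&\quad+C\big(\delta+\tau^2+A\tau+A^2L^{-2}\big),
\end{align*}
with $c$ and $C$ independent of $A$. Take $A=C/c$.
\end{pf}

\begin{pf}{Upper Bound For Band-Limited ASF (Theorem~\ref{thm:upper})}
The polynomial $P_q$ is orthogonal to all polynomials of lower degree. Subtracting the Taylor polynomial in $k$ of degree $q-1$ from $(ik)^je^{i\theta k}$, for $j\le4$, therefore gives
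\begin{align}
\|z_q\|_{\mathcal C^4(T^+)}\le C^{q+1}/q!.\label{eq:decay}
\end{align}

\emph{Reference modes.} The $z_q$ with $q$ even span a dense subspace of $\mathcal C^1(T^+)$. Indeed, suppose that a continuous linear functional $\Lambda$ annihilates them. The even entire function $k\mapsto\Lambda(\cos k\theta)$ is then orthogonal in $L^2(\mu)$ to every $P_q$. It vanishes $\mu$-almost everywhere, and hence identically. So $\Lambda$ annihilates all even polynomials in $\theta$. These are dense because $T^+\subset(0,\infty)$, so $\Lambda=0$. The same argument with $\sin k\theta$ applies to odd $q$.

By approximating the function $\theta$ and rescaling, we obtain finitely supported real vectors $r_0$ (even) and $r_1$ (odd), of norm at most $\frac12$, whose amplitudes are positive and have positive derivative on $T^+$. Write $r_{[q]}$ for the one with the parity of $q$. By~\eqref{eq:decay}, we can fix $n\ge2$ such that both are supported on $q<n$, and
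\begin{align}
\|z_q\|_{\mathcal C^4(T^+)}\le2^{-q-1}\min_{T^+}z_{r_{[q]}}\quad\text{for }q\ge n.\label{eq:tail}
\end{align}
On $\mathbb R^n$, the matrix
\begin{align*}
R=1-r_0r_0^{\mathsf T}-\sum_{q\ge n}4^{-q}r_{[q]}r_{[q]}^{\mathsf T}
\end{align*}
is block diagonal in parity, and $R\ge\frac12$.

\emph{Moving the zeros.} Work in one parity block of $\mathbb R^n$, and let $v(\theta)=R^{1/2}(z_q(\theta))_q$ there. This vector does not vanish on $T^+$, because the reference amplitude is positive. The pairs $(e,\theta)$ with $e\cdot v(\theta)=0$ thus form a manifold. Its projection to $e$ is critical exactly where $e\cdot v'(\theta)=0$. By Sard's theorem, for almost every $e$ the function $e\cdot v$ has only simple zeros in $T^+$. For almost every $e$ it also has no zero at the endpoints. Choose an orthonormal basis $(e_i)$ of the block that consists of such vectors.

At each of the finitely many zeros $x$ of $e_i\cdot v$, the linear functional $\Omega\mapsto(\Omega e_i)\cdot v(x)$ on antisymmetric matrices is nonzero. To see this, take $\Omega=v(x)e_i^{\mathsf T}-e_iv(x)^{\mathsf T}$. Fix an antisymmetric $\Omega$ on which none of these functionals vanishes, and put
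\begin{align*}
F_i(s,\theta)=(\exp(s\Omega)e_i)\cdot v(\theta).
\end{align*}
By the implicit function theorem and compactness, there is $s_0>0$, common to both blocks, with the following property. For $0\le s\le s_0$, the zeros of $F_i(s,\cdot)$ in $T^+$ form finitely many smooth curves $x_{ij}(s)$ with $|x_{ij}'|\ge c$, and
\begin{align}
|F_i(s,\theta)|\ge c\min\big(1,\min_j|\theta-x_{ij}(s)|\big).\label{eq:trans}
\end{align}
Nothing chosen so far depends on $K$ or $N$.

\emph{The receiver.} Given an integer $L\ge1$, use these vectors, where $\mathbf 1_q$ is the $q$th coordinate vector:
\begin{enumerate}
\item the pilot $r_0$;
\item $(2^{-q}r_{[q]}\pm\mathbf 1_q)/\sqrt2$, for $n\le q<n+L$;
\item $L^{-1/2}R^{1/2}\exp(s_0l\Omega/L)e_i$, for $1\le l\le L$ and every basis vector $e_i$ of either block.
\end{enumerate}
The outer products of the third group sum to $R$. So the outer products of all the vectors sum to the projector on $q<n+L$, minus $\sum_{q\ge n+L}4^{-q}r_{[q]}r_{[q]}^{\mathsf T}$. They therefore define a receiver with $(n+2)L+2$ outputs. By~\eqref{eq:tail} and $4\sum z_q'^2=Q$, it satisfies~\eqref{eq:delta} with $\delta=C4^{-L}$.

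In the second group take $w_y=C4^{-q}$. By~\eqref{eq:tail}, we then have $\|f_y\|_{\mathcal C^4}\le1$ and $f_y\ge c$, so this group contributes at most $C\tau^2$ to $V$. In the third group take $w_y=C/L$, and let $\mathcal X$ be the multiset of all the points $x_{ij}(s_0l/L)$. By~\eqref{eq:trans}, this group contributes at most $C(\tau^2+U)$. The weights have a bounded sum. Along each curve the points of $\mathcal X$ are at least $cs_0/L$ apart, so the counting hypothesis of Lemma~\ref{lem:level} holds.

That lemma gives $\Ex\le C(L^{-2}+\tau)$. For finite $K\ge n+4$ take $L=\lfloor(K-2)/(n+2)\rfloor$. For $K=\infty$ take $L=\lceil N^{1/4}\rceil$.
\end{pf}

\begin{pf}{Threshold At The Rayleigh Length (Proposition~\ref{prop:SB})}
(a) For the hard apertures choose $T^+\subset(0,\theta_R)$. The first positive zero of a Bessel function increases with its order, and that of $z_0=\Gamma$ is $\theta_R$. So all the amplitudes~\eqref{eq:amps} are positive on $T^+$. The power series gives $z_q=a_q\theta^q(1+o(1))$ as $q\to\infty$. Here the $o(1)$ holds in $\mathcal C^4(T^+)$, and $3^{-q}\le q!\,a_q\le1$. Hence
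\begin{align*}
\frac{c^{q+1}}{(q!)^p}\le\min_{T^+}z_q\le\|z_q\|_{\mathcal C^4(T^+)}\le\frac{C^{q+1}}{(q!)^p}
\end{align*}
with $p=1$. For the Gaussian aperture the same holds with $p=\frac12$, on any $T^+$.

In each case $z_q'>0$ on $T^+$ for large $q$. Fix one such mode as the pilot, and take $K$ large enough to include it. For the other detected modes put $w_q=\|z_q\|_{\mathcal C^4(T^+)}^2$. Then $\sum w_q\le C$, condition~\eqref{eq:delta} holds with $\delta=C^K/K!$, and
\begin{align*}
V\le\tau^2\sum_q\frac{w_q^2}{\min_{T^+}z_q^2}\le C\tau^2 .
\end{align*}
Lemma~\ref{lem:step} gives the first bound. If all the modes are detected, let $K\to\infty$ and use $\Ex\ge-C/N$ from Lemma~\ref{lem:info}.

(b) The amplitude $Z_0$ of output $M_0$ is $\Gamma(\theta)$ times a constant unit vector, and $\Gamma$ has a simple zero at $\theta_R$. Lemma~\ref{lem:cost} with $I=T$ gives~\eqref{eq:local} for this output, with $s_y,\gamma>0$ independent of $N$. For large $N$ the triangle function centered at $\theta_R$ fits inside $T$. Then~\eqref{eq:narrow} bounds $\Ex$ below by a positive constant.
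\end{pf}

\end{document}
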